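# TWO SUBMODELS SUFFICE: NEARLY FREE STABILIZATION UNDER PARTIAL FEEDBACK FOR OBLIVIOUS LOSSES IN A SEMINORM BALL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In model-heterogeneous federated learning (MH-FL), a server learns only about the submodels that its clients execute, yet it should change those submodels rarely. We measure both goals by regret plus the number of changes over $T$ rounds, for drifting losses that are fixed in advance. With one mask at a time, this cost is known to be $\tilde\Omega(T^{2/3})$, even with $T^{2/3}$ rounds of full feedback. We show that running two submodels side by side removes this barrier, although both pay their losses and no full feedback is used.

Our main theorem covers $K$ configurations and $[0,1]$-valued losses in the unit ball of any seminorm that vanishes on constants. Suppose that the *stationary* noisy problem with *free* switching admits regret $\Gamma\sqrt N$ at every horizon $N\le T$, where $\Gamma\ge1$. Then two submodels achieve expected regret plus changes $O(\Gamma\sqrt{T\log K\log T})$ on every loss sequence, using one comparison bit per round. A converse holds up to the logarithmic factors. The technique also gives $\tilde O(\mathrm{poly}(D)\sqrt T)$ for bounded convex Lipschitz losses in dimension $D$. These policies come from minimax duality and are not computationally efficient. For TopK selection of $k$ out of $d$ components with additive losses and per-component feedback, we give an explicit algorithm whose regret plus component swaps is $O(\sqrt{kdT\log T})$.

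## 1 INTRODUCTION

Model-heterogeneous federated learning lets clients with limited resources execute submodels of a shared model. The server must decide which submodels these are. Existing methods fix them in advance (Diao et al., 2020), rotate them (Alam et al., 2022), or select them by parameter magnitude (Wu et al., 2024).

FedESO (Anonymous, 2026) identifies a tension behind this decision. A component that is not executed produces no feedback, so evaluating alternatives requires changing the mask. Every such change also perturbs the training objective. FedESO responds with one shared importance ranking and $O(\log T)$ rounds of full feedback. Its convergence guarantee assumes that the cumulative mask-induced variation $V_T$ is sublinear, and it does not address the quality of the selected masks. This leaves a basic question: *what does it cost to find good submodels from partial feedback while rarely changing them?*

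Occasional full feedback does not resolve the tension when losses drift. Choosing one of two components is already a two-armed bandit with switching costs. Its minimax cost is $\tilde\Theta(T^{2/3})$ (Dekel et al., 2014), and reducing that to $\tilde O(\sqrt T)$ takes $\tilde\Omega(T)$ full-feedback rounds (Cheng et al., 2023).

We use a resource that a federation already has: different clients can run different submodels in the same round. With two submodels, the server observes a difference of losses, and drift common to both cancels. Drift in the difference remains, and it can still hide which submodel is better overall. However, whenever this drift is large enough to spoil a measurement, the server can profit from it by moving both groups of clients to the submodel that has just won. A period of exploration therefore either yields information or pays for itself.

Our contributions, all for loss sequences fixed in advance, are as follows. **A general equivalence.** For every seminorm ball of losses that is invariant under constant shifts, two submodels facing drift and switching costs do nearly as well as one submodel facing neither. The gap is a factor $O(\sqrt{\log K\log T})$, for rates of order $\sqrt T$ or slower. **Joint selection of masks and weights.** We obtain $\sqrt T$ guarantees for finite-dimensional loss classes and for convex Lipschitz losses. For linear models with squared loss, the benchmark is the global optimum of the MH-FL objective over bounded shared weights and all masks. **An explicit TopK algorithm.** For additive losses, we match the optimal free-switching regret up to $\sqrt{\log T}$ while also paying for every component swap.

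## 2 BACKGROUND AND MOTIVATION

### 2.1 PROBLEM FORMULATION

A *configuration* specifies what clients execute. It may be a single mask, or shared weights $w$ together with a feasible mask for each capacity tier. Let $\mathcal A$ be a set of $K\ge2$ configurations, and let $\mathcal F\subseteq[0,1]^{\mathcal A}$ be a known convex class of losses. The sequence $f_1,\dots,f_T\in\mathcal F$ is *oblivious*: it is arbitrary but fixed in advance.

In round $t$, the server chooses a pair $(A_t,B_t)\in\mathcal A^2$. It observes only a bit $\xi_t\in\{-1,1\}$ whose mean, given everything so far, is $f_t(A_t)-f_t(B_t)$. This bit can be generated from any unbiased loss estimates $Y,Y'\in[0,1]$ by reporting $+1$ with probability $(1+Y-Y')/2$. Freshly sampled clients supply such estimates even when client data are heterogeneous. Define

$$\mathrm{Reg}_T=\sum_{t=1}^T\frac{f_t(A_t)+f_t(B_t)}2-\min_{a\in\mathcal A}\sum_{t=1}^Tf_t(a),\qquad \mathrm{Sw}_T=\sum_{t=2}^T\mathbf 1\{(A_t,B_t)\ne(A_{t-1},B_{t-1})\}.$$

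Both configurations pay their losses. For losses in $[0,1]$, the number of switches also bounds the mask-induced variation that FedESO calls $V_T$. We study

$$\mathcal M_T(\mathcal F)=\inf_{\text{policies}}\ \sup_{f_1,\dots,f_T\in\mathcal F}\ \mathbb E[\mathrm{Reg}_T+\mathrm{Sw}_T].\tag{1}$$

Our reference is the *stationary problem*. There, one unknown $f\in\mathcal F$ is fixed for all rounds. The learner chooses one configuration $a$ per round, observes a Bernoulli variable with mean $f(a)$, and switches for free. Let $R_N(\mathcal F)$ be its minimax expected regret over $N$ rounds. Both problems have finitely many deterministic policies, so both infima are attained.

Logarithms are natural unless a base is shown. We write $H=\log(eK)\log(eT)$.

### 2.2 MOTIVATION

Drift and switching costs are each manageable alone. For stationary bandits, very few switches suffice (Cesa-Bianchi et al., 2013). Without switching costs, the complexity of adversarial learning is governed by that of stationary learning over the convex hull (Foster et al., 2022).

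Together they are harder. Holding an action for a block of rounds gives cost $\tilde O(T^{2/3})$ (Arora et al., 2012), and this exponent is optimal (Dekel et al., 2014; see Gan, 2026, for the logarithmic factor). Dong and Tan (2024) obtain the same exponent for selecting $k$ of $d$ components. With two arms and $R$ free full-feedback rounds, the minimax cost is $\tilde\Theta(\min\{T^{2/3},T/\sqrt R\})$ (Cheng et al., 2023, Theorem 1). This applies in particular to a single capacity tier whose clients all use the same mask.

Richer observations can restore the $\sqrt T$ rate. Shi et al. (2022) obtain it by holding and observing two arms while paying the loss of only one. Cesa-Bianchi et al. (2026) characterize the transition between the two rates for feedback graphs. These are the closest earlier results, and both concern a list of arms with unrelated losses. Submodel selection has exponentially many related configurations, so it needs guarantees that exploit the loss class. For convex losses, Sherman and Koren (2021) control switching when the entire loss function is revealed. Feedback from two actions that both pay has been studied, without switching costs, by Eldowa et al. (2026), Eldowa and Gaillard (2026), and Zuo (2026).

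To our knowledge, no earlier result transfers stationary regret bounds to drifting losses with switching costs across general loss classes.

## 3 MEASURE OR BET: EXPLORATION WITH TWO SUBMODELS

**Overview.** The server uses a pair of configurations in one of two ways. It *measures* by holding the pair and summing the feedback. It *bets* by looking at one random round and then moving both groups of clients to the winner. The second moment of the measurement determines the payoff of the bet.

### 3.1 TURNING DRIFT INTO GAIN

Fix configurations $a,b$ and an interval $J$ of rounds. A measurement holds $(a,b)$ throughout $J$ and returns $X=\sum_{t\in J}\xi_t$. A bet draws $U$ uniformly from $J$ and holds $(a,b)$ up to and including round $U$. For the rest of $J$, it plays $(b,b)$ if $\xi_U=1$ and $(a,a)$ otherwise.

**Lemma 1 (Payoff of a bet).** For every fixed loss sequence, the expected loss of the measurement minus that of the bet equals

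$$\frac{\mathbb E X^2-|J|}{4|J|}.$$

*Proof.* Let $x_t=f_t(a)-f_t(b)$. Given $U=u$, the bet saves $x_ux_t/2$ in expectation in each round $t>u$. Its total expected saving is $\frac1{2|J|}\sum_{u<t}x_ux_t$. On the other hand, $\mathbb EX^2=|J|+2\sum_{u<t}x_ux_t$. □

The underlying identity is familiar from trend following (Dao et al., 2016). Here it is implemented with one bit and one additional switch.

### 3.2 CHOOSING WHAT TO COMPARE

For $\sigma>0$, let

$$\psi_\sigma(h)=\min\{h^2/\sigma,\ |h|\}.$$

Up to a constant, this lower-bounds the information about a mean shift $h$ in a measurement of length about $1/\sigma$, whenever the corresponding bet does not pay for itself.

**Definition 1 (Explorability).** The class $\mathcal F$ is *$(C,\varepsilon)$-explorable* if the following holds for every $m\in\mathcal F$, every minimizer $b$ of $m$, and every $r\in[\varepsilon,1]$. Write $G(a)=m(a)-m(b)$. There is a distribution $\mu$ on $\mathcal A$ such that every $g\in\mathcal F$ with $\min_ag(a)\le g(b)-r$ satisfies

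$$\mathbb E_{a\sim\mu}\ \psi_{r+G(a)}\big(g(a)-g(b)-G(a)\big)\ \ge\ r/C.\tag{2}$$

In words, one design detects every loss under which the apparently best configuration is suboptimal by $r$. The condition is a relative of the information ratio (Russo and Van Roy, 2016) and the decision-estimation coefficient (Foster et al., 2022).

### 3.3 AN EXPLICIT ALGORITHM FOR TOPK MASKS

Now let a mask be a set $A\subset[d]$ of size $k$, where $1\le k<d$. Its loss is $\sum_{j\in A}\ell_{t,j}$ for an oblivious sequence $\ell_t\in[0,1]^d$. This is the additive surrogate optimized by an importance ranking, with importance signals that do not depend on the current mask. For each executed component $j\in A_t\cup B_t$, the server receives a conditionally unbiased estimate $\hat\ell_{t,j}\in[0,1]$. Excluded components give no feedback.

The server maintains inclusion probabilities $x\in(0,1)^d$ with $\sum_jx_j=k$, starting from $x_j=k/d$. Put

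$$W(A)=\sum_{i\in A}(1-x_i)=\sum_{j\notin A}x_j,\qquad P_x(A)\ \propto\ W(A)\prod_{i\in A}x_i\prod_{j\notin A}(1-x_j).$$

The law $P_x$ on masks is the sampling design of Sampford (1967). In each block of $\tau$ rounds, draw $A,B\sim P_x$ independently and toss a fair coin.

**Heads: measure.** Hold $(A,B)$, and let $\hat L_j$ be the sum of the feedback for component $j$. Set

$$\hat\beta=\sum_{j\in B}\frac{1-x_j}{W(B)}\hat L_j,\qquad \hat g_i=\frac{2\cdot\mathbf 1\{i\in A\}}{x_i}\,(\hat L_i-\hat\beta).\tag{3}$$

**Tails: bet.** Set $\hat g=0$. Hold $(A,A)$ up to and including a uniformly random round $U$ of the block, and compute

$$y=\mathbf 1_A+\sum_{i\in A,\ j\notin A}\frac{(1-x_i)x_j}{W(A)}\,\hat\ell_{U,i}\,(e_j-e_i).\tag{4}$$

Draw a mask $A'$ with inclusion probabilities $y$, and hold $(A',A')$ for the rest of the block.

**Update.** Replace $x$ by the minimizer of $\eta\langle\hat g,z\rangle+D_\Psi(z,x)$ over $z\in(0,1)^d$ with $\sum_jz_j=k$. Here $\eta=1/(32\tau)$, and $D_\Psi$ is the Bregman divergence of $\Psi(z)=-\sum_j\log(z_j(1-z_j))$. This is a two-sided version of log-barrier mirror descent (Wei and Luo, 2018).

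The law $P_x$ can be sampled by dynamic programming, and $A'$ by systematic sampling. The update is a separable convex problem with one linear constraint.

## 4 REGRET AND STABILIZATION ANALYSIS

Call $\mathcal F$ a *seminorm ball* if

$$\mathcal F=\{f\in[0,1]^{\mathcal A}:\|f\|\le1\}$$

for a seminorm that vanishes on constants and may take the value $+\infty$. Examples include affine functions of any feature map, low-degree polynomials of the mask, and Lipschitz functions for any metric. Kernel norm balls and symmetric convex hulls of arbitrary function families also qualify once constant shifts are allowed. All proofs are in the Appendix.

**Theorem 1 (Two submodels match the stationary problem).** Let $\mathcal F$ be a seminorm ball, and let $\Gamma\ge1$ satisfy $R_N(\mathcal F)\le\Gamma\sqrt N$ for all $N\le T$. Then, for an absolute constant $c$,

$$\mathcal M_T(\mathcal F)\le c\,\Gamma\sqrt{HT}.\tag{5}$$

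Conversely, $R_N(\mathcal F)\le2\mathcal M_{\lceil N/2\rceil}(\mathcal F)$ for every $N$.

Thus $1+\max_{N\le T}R_N/\sqrt N$ and $1+\max_{N\le T}\mathcal M_N/\sqrt N$ agree within a factor $O(\sqrt H)$, uniformly over all seminorm balls. The number $\Gamma$ may depend on $T$. Hence any stationary bound $\Gamma_0N^\alpha$ with $\alpha\ge1/2$ and $\Gamma_0\ge1$ yields $\mathcal M_T\le c\,\Gamma_0T^\alpha\sqrt H$.

Theorem 1 follows from a bound that does not require symmetry.

**Theorem 2 (Explorable classes).** Let $C\ge1$ and $\varepsilon=\sqrt{CH/T}$. If $\mathcal F$ is convex and $(C,\varepsilon)$-explorable, then $\mathcal M_T(\mathcal F)\le c\sqrt{CHT}$ for an absolute constant $c$.

**Corollary 1 (Finite-dimensional losses).** If the losses lie in a $D$-dimensional linear space of functions plus the constants, then $\mathcal M_T=O(\sqrt{DHT})$.

Corollary 1 covers the full MH-FL objective for linear models. Take $q$ capacity tiers, shared weights $w\in\mathbb R^d$ with $\|w\|_2\le1$, and feasible masks $M^{(1)},\dots,M^{(q)}$. Let

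$$f_t(w,M)=\frac1{4q}\sum_{i=1}^q\mathbb E_{(x,y)\sim\mathcal D_{t,i}}\big(\langle w\odot M^{(i)},x\rangle-y\big)^2,$$

where the distributions $\mathcal D_{t,i}$ drift obliviously and $\|x\|_2,|y|\le1$. Here $D\le q(d+1)^2$. Restricting $w$ to a $1/T$-net adds at most $1$ to the regret and gives $\log K\le d\log(3T)+qd$. The regret against the global optimum over weights and masks, plus the number of switches, is therefore $\tilde O(qd^{3/2}\sqrt T)$.

**Corollary 2 (Convex losses).** Let a configuration consist of one of $P$ masks and weights in a convex body $\mathcal W\subset\mathbb R^D$ of diameter at most $1$. Suppose that each $f_t$ takes values in $[0,1]$ and is convex and $1$-Lipschitz in the weights for every mask. Then some policy has

$$\mathbb E[\mathrm{Reg}_T+\mathrm{Sw}_T]=\tilde O\big(D^{9.5}\sqrt{PT}\big)$$

against the best mask and weights. Every change of the weights counts as a switch.

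With $P=1$, this gives adversarial convex optimization with $\tilde O(\sqrt T)$ regret and $\tilde O(\sqrt T)$ switches from one noisy comparison per round, with polynomial dependence on the dimension.

**Theorem 3 (TopK masks).** In the setting of Section 3.3, let $T\ge2$ and $kT\ge d\log T$. With $\tau=\lceil\sqrt{kT/(d\log T)}\rceil$, the algorithm satisfies

$$\mathbb E\Big[\mathrm{Reg}_T+\sum_{t=2}^T\big(|A_t\setminus A_{t-1}|+|B_t\setminus B_{t-1}|\big)\Big]=O\big(\sqrt{kdT\log T}\big).\tag{6}$$

On every run, it changes the pair of masks at most $2\lceil T/\tau\rceil$ times.

If $kT<d\log T$, any fixed mask already satisfies Eq. 6. When $d/k$ is a sufficiently large integer and $T\ge d$, stationary TopK selection with free switching has regret $\Omega(\sqrt{kdT})$ (Lattimore et al., 2018). Two stationary single-mask rounds simulate one two-mask round, so Eq. 6 is optimal up to $\sqrt{\log T}$ in that regime.

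## 5 CONCLUSION

For oblivious losses in a seminorm ball, exploration and stabilization become compatible once two submodels run at the same time. The drift that obstructs comparing them can be converted into gain, and no full-feedback round is needed.

The general policies are existence results, and their factor $\sqrt{\log K}$ can be polynomial in the model size. The explicit algorithm requires additive losses. Weights are covered when they are part of the configuration or evolve independently of the chosen masks. We do not analyze local gradient training whose trajectory depends on past masks.

## A APPENDIX: PROOF OF THEOREM 1

We show that $\mathcal F$ is $(C,33\Gamma/\sqrt T)$-explorable with $C=3(33\Gamma)^2$. Since $\sqrt{CH/T}\ge33\Gamma/\sqrt T$, Theorem 2 then gives Eq. 5. We extract the design from the play counts of a stationary policy, as in change-of-measure lower bounds (e.g., Foster et al., 2023).

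### A.1 THE DESIGN

Fix $m,b,G$ as in Definition 1, and fix $r\in[33\Gamma/\sqrt T,1]$. Let $N=\lceil(33\Gamma/r)^2\rceil$. Then

$$N\le T,\qquad \Gamma\sqrt N\le Nr/33,\qquad 33^2\le Nr^2\le2(33\Gamma)^2.\tag{7}$$

Take a stationary policy with regret at most $\Gamma\sqrt N$ at horizon $N$. Run it on

$$m'=\tfrac12+G/16\in\mathcal F,$$

and let $\nu(a)$ be the expected number of times it plays $a$. Its regret bound gives $\sum_a\nu(a)G(a)\le16\Gamma\sqrt N\le Nr/2$. Define

$$\mu(a)=\frac{\nu(a)(r+G(a))}Z,\qquad Z=\sum_a\nu(a)(r+G(a))\le\tfrac32Nr.$$

### A.2 THE DESIGN DETECTS EVERY ALTERNATIVE

Let $g\in\mathcal F$ satisfy $\min g\le g(b)-r$, and put $h=g-g(b)-G$. Then $\|h\|\le2$. At a minimizer of $g$ we have $h\le-(r+G)$, so

$$\kappa:=\max_a\frac{|h(a)|}{r+G(a)}\ge1.$$

Let $a'$ attain this maximum. Choose the sign in $\tilde h=\pm h/\kappa$ so that $\tilde h(a')=-(r+G(a'))$. Then $|\tilde h|\le r+G\le2$ everywhere, and $\|\tilde h\|\le2$. The function

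$$g'=m'+\tilde h/8$$

takes values in $[1/4,13/16]$ and has seminorm at most $5/16$. Hence $g'\in\mathcal F$. This is the step that uses symmetry.

Call $a$ *informative* if $|\tilde h(a)|\ge r/2$. We have $g'(a')\le1/2-r/8$, whereas every uninformative $a$ has $g'(a)\ge1/2-r/16$. Under $g'$, each uninformative play therefore incurs regret at least $r/16$.

We claim that $I:=\sum_a\nu(a)\tilde h(a)^2>1$. Suppose that $I\le1$. Under $m'$, the expected fraction of informative plays is then at most $4/(Nr^2)\le1/4$. Recall that

$$\mathrm{KL}(\mathrm{Ber}(p)\|\mathrm{Ber}(p'))\le\frac{(p-p')^2}{p'(1-p')}.$$

Since $g'(1-g')\ge1/8$, the chain rule bounds the divergence between the transcripts under $m'$ and $g'$ by $I/8$. By Pinsker's inequality, their total variation distance is at most $1/4$. Under $g'$, the expected fraction of informative plays is thus at most $1/2$. The regret under $g'$ is then at least $Nr/32>\Gamma\sqrt N$, a contradiction.

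The function $\psi_\sigma$ increases with the absolute value of its argument, and $|\tilde h|\le\min\{|h|,r+G\}$. Therefore, by Eq. 7,

$$\mathbb E_\mu\psi_{r+G}(h)\ge\mathbb E_\mu\frac{\tilde h^2}{r+G}=\frac IZ\ge\frac2{3Nr}\ge\frac r{3(33\Gamma)^2}.$$

This proves explorability.

### A.3 THE CONVERSE

In the stationary problem, simulate one round of a two-configuration policy by playing $A_t$ and then $B_t$, and generate $\xi_t$ from the two observations. The stationary regret is twice the simulated regret. If $N$ is odd, omit the last play, whose regret is nonnegative. □

## B APPENDIX: PROOF OF THEOREM 2

If $\varepsilon>1/4$, never switching costs at most $T\le4\varepsilon T=4\sqrt{CHT}$. Assume from now on that $\varepsilon\le1/4$.

### B.1 REDUCTION TO A PRIOR

We use minimax duality and entropy accounting, following Russo and Van Roy (2016) and Bubeck et al. (2015). Each loss sequence defines a bounded vector of expected costs, indexed by the finitely many deterministic policies. Apply the minimax theorem to the closed convex hull of these vectors. It shows that it suffices to bound the expected cost under each finitely supported prior on $\mathcal F^T$, using a randomized policy that knows the prior.

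Fix such a prior. Let $a^*$ minimize $\sum_tf_t$, with ties broken in a fixed order. The policy proceeds in blocks. The *cost of a block* is its loss relative to $a^*$ plus its switches, including a possible switch in its first round. In B.2–B.5, all probabilities and expectations are conditional on the history at the start $t_0$ of the current block.

### B.2 CHOOSING THE BLOCK

Define

$$\rho(L)=\min_{b\in\mathcal A}\ \mathbb E\sum_{t=t_0}^{t_0+L-1}\big(f_t(b)-f_t(a^*)\big).$$

Then $\rho(0)=0$ and $\rho(L+1)\le\rho(L)+1$. Let $L_{\max}$ be the smaller of $\lfloor1/\varepsilon\rfloor$ and the number of remaining rounds.

If $\rho(L)<4$ for all $L\le L_{\max}$, play $(b,b)$ for $L_{\max}$ rounds, where $b$ attains $\rho(L_{\max})$. Call this block *quiet*. Its expected cost is at most $5$.

Otherwise, let the block length be the least $L$ with $\rho(L)\ge4$, and let $b$ attain $\rho(L)$. Then $4\le L\le1/\varepsilon$ and $\rho(L)\le5$. Sections B.3–B.5 treat this case.

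### B.3 CHOOSING THE COMPARISON

Let $\bar f$ be the average loss over the block. For each possible value $z$ of $a^*$, put

$$m=\mathbb E\bar f,\qquad g_z=\mathbb E[\bar f\mid a^*=z],\qquad \Delta_z=g_z(b)-g_z(z).$$

By convexity, $m,g_z\in\mathcal F$. Moreover, $b$ minimizes $m$, and $\mathbb E\Delta_{a^*}=\rho(L)/L\ge4/L$.

Let $r_j=2^j/L$ for $1\le j\le\lfloor\log_2L\rfloor$. Every number $\Delta\le1$ satisfies

$$\Delta\le\frac2L+\sum_jr_j\mathbf 1\{\Delta\ge r_j\}.$$

Taking expectations, we find $r\in[2/L,1]\subseteq[\varepsilon,1]$ with

$$r\Pr(\Delta_{a^*}\ge r)\ge\frac2{L\log_2L}\ge\frac{2\varepsilon}{\log_2(1/\varepsilon)}.$$

Apply Definition 1 to $m,b,r$. Eq. 2 holds for every $g_z$ with $\Delta_z\ge r$. Averaging over $a^*$, we find one configuration $a$ such that

$$\mathbb E\,\psi_\sigma(h_{a^*})\ge\frac{2\varepsilon}{C\log_2(1/\varepsilon)},\tag{8}$$

where $\sigma=r+G(a)\in[2/L,2]$ and $h_z=g_z(a)-g_z(b)-G(a)$.

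Set $s=\lceil L\sigma/2\rceil$ and $n=L/s$. Then $1\le s\le L$ and $1/\sigma\le n\le2/\sigma$. Split the block into $s$ nonempty intervals, each of length at most $\lceil n\rceil\le2n$, and choose one interval $J$ uniformly. The policy plays $(b,b)$ outside $J$.

Let $X$ be the result that measuring $(a,b)$ on $J$ would give. Each round of the block belongs to $J$ with probability $1/s$, so

$$|X|\le2n,\qquad \mathbb EX=nG(a)\le2,\qquad \mathbb E[X\mid a^*=z]-\mathbb EX=nh_z.\tag{9}$$

The policy computes $\mathbb EX^2$ from the posterior before drawing $J$. It bets on $J$ if $\mathbb EX^2>96n$, and measures otherwise.

With a measurement, the expected loss of the block relative to $a^*$ is $\rho(L)+\mathbb EX/2\le6$. There are at most three switches, so the expected cost is at most $9$.

### B.4 A BET PAYS FOR ITS BLOCK

A bet uses at most four switches. Average Lemma 1 over the posterior and $J$, and use $|J|\le2n$. The expected cost of a betting block is at most

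$$6+4-\frac{\mathbb EX^2}{8n}+\frac14<0.$$

### B.5 A MEASUREMENT GAINS INFORMATION

Suppose that $\mathbb EX^2\le96n$. We have $|X-\mathbb EX|\le4n$, and $e^y\le1+y+y^2$ for $|y|\le1$. Hence

$$\log\mathbb Ee^{\lambda(X-\mathbb EX)}\le96n\lambda^2\qquad\text{for }|\lambda|\le\frac1{4n}.$$

For such $\lambda$, the Donsker–Varadhan inequality and Eq. 9 give

$$\mathrm{KL}\big(\mathrm{Law}(X\mid a^*=z)\,\|\,\mathrm{Law}(X)\big)\ge\lambda nh_z-96n\lambda^2.$$

Choose $\lambda=\mathrm{sign}(h_z)\min\{|h_z|,48/n\}/192$. The right side is then at least

$$\frac{n|\lambda h_z|}2=\frac{\min\{nh_z^2,\,48|h_z|\}}{384}\ge\frac{\psi_\sigma(h_z)}{384}.$$

By Eq. 8, the mutual information between $a^*$ and $X$ is at least

$$\iota=\frac{\varepsilon}{192\,C\log_2(1/\varepsilon)}.$$

### B.6 SUMMING OVER BLOCKS

The posterior entropy of $a^*$ starts at most $\log K$ and is nonnegative. In conditional expectation, no block increases it, and each measuring block decreases it by at least $\iota$. Since there are at most $T$ blocks, telescoping shows that the expected number of measuring blocks is at most $(\log K)/\iota$.

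Every quiet block except possibly the last has length $\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. There are thus at most $2\varepsilon T+1$ quiet blocks. Betting blocks have negative expected cost. The total expected cost is therefore at most

$$5(2\varepsilon T+1)+\frac{1728\,C\log_2(1/\varepsilon)\log K}{\varepsilon}.$$

Since $\varepsilon=\sqrt{CH/T}\ge1/T$, this is $O(\sqrt{CHT})$. □

## C APPENDIX: PROOFS OF THE COROLLARIES

### C.1 FINITE-DIMENSIONAL LOSSES

We use the theorem of Kiefer and Wolfowitz (1960): for every space $\mathcal U$ of functions on a finite set with $\dim\mathcal U\le D$, there is a distribution $\mu$ such that $\max_au(a)^2\le D\,\mathbb E_\mu u^2$ for all $u\in\mathcal U$.

Let $\mathcal V$ be the given linear space. Fix $m,b,r$, and apply this theorem to

$$\mathcal U=\{(v-v(b))/(r+G):v\in\mathcal V\}.$$

For $g$ as in Definition 1, put $h=g-g(b)-G$ and $u=h/(r+G)\in\mathcal U$. As in A.2, $\kappa=\max|u|\ge1$. Therefore

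$$\mathbb E_\mu\psi_{r+G}(h)=\mathbb E_\mu\big[(r+G)\min\{u^2,|u|\}\big]\ge\frac r\kappa\,\mathbb E_\mu u^2\ge\frac rD.$$

Theorem 2 applies with $C=D$. □

### C.2 CONVEX LOSSES

We use Theorem 1 of Bubeck and Eldan (2016). There is an absolute constant $c_0\in(0,1]$ with the following property. Let $\mathcal W\subset\mathbb R^D$ be a convex body of diameter at most $1$, let $F:\mathcal W\to[0,\infty)$ be convex and $1$-Lipschitz, and let $\gamma>0$. Then there is a distribution on $\mathcal W$ under which every convex $1$-Lipschitz $F'$ with $\min F'<-\gamma$ satisfies

$$\Pr\Big(|F-F'|>\frac{c_0\max\{\gamma,F\}}{D^{7.5}\log(1+D/\gamma)}\Big)>\frac{c_0}{D^3\log(1+D/\gamma)}.$$

Set

$$\theta=\frac{c_0}{D^{7.5}\log(1+2DT)},\qquad p=\frac{c_0}{D^3\log(1+2DT)},\qquad \delta=\frac\theta{12T}.$$

Restrict the weights to a $\delta$-net of $\mathcal W$. This adds at most $1$ to the regret and gives $\log K\le\log P+D\log(3/\delta)$. The restricted losses form a convex class. We identify each of its members with one of its convex $1$-Lipschitz extensions.

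Fix $m,b$ and $r\in[1/T,1]$. For every mask $M$, the function $F_M=m(M,\cdot)-m(b)+\delta$ is nonnegative on $\mathcal W$. Define $\mu$ as follows. Choose $M$ uniformly, draw $w$ from the distribution above for $F_M$ and $\gamma=r/2$, and round $w$ to the net. Call the resulting configuration $a$. Then $G(a)\le F_M(w)$.

Let $g$ be as in Definition 1, and let $M$ be the mask of its minimizer on the net. The function $F'=g(M,\cdot)-g(b)+\delta$ has minimum below $-r/2$. With probability at least $p/P$, this mask is chosen and

$$|F'(w)-F_M(w)|\ge\theta\max\{r/2,F_M(w)\}\ge\theta\,(r+G(a))/3.$$

Rounding changes this difference by at most $2\delta\le\theta r/6$. On this event,

$$|g(a)-g(b)-G(a)|\ge\theta\,(r+G(a))/6,$$

so the integrand in Eq. 2 is at least $\theta^2r/36$. Theorem 2 applies with $C=36P/(p\theta^2)=\tilde O(PD^{18})$ and $H=\tilde O(D)$. □

## D APPENDIX: PROOF OF THEOREM 3

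Pad the last block with zero losses. In D.1–D.3, condition on the history before a block. Write $L=\sum_t\ell_t$ for its total loss vector, and let $v_i=x_i(1-x_i)$.

### D.1 THE SAMPLING DESIGN

For $A\sim P_x$, define

$$\phi_{ij}=\mathbb E\Big[\mathbf 1\{i\in A,\ j\notin A\}\frac{(1-x_i)x_j}{W(A)}\Big].$$

For $i\ne j$, this equals the normalizing factor of $P_x$ times

$$v_iv_j\sum_{S\subseteq[d]\setminus\{i,j\},\ |S|=k-1}\ \prod_{l\in S}x_l\prod_{l\notin S\cup\{i,j\}}(1-x_l).$$

Thus $\phi$ is symmetric. Its $i$th row sum is $(1-x_i)\Pr(i\in A)$, and its $i$th column sum is $x_i\Pr(i\notin A)$. Equating them gives $\Pr(i\in A)=x_i$ and $\sum_j\phi_{ij}=v_i$.

Define the symmetric matrix $\Lambda$ by $(\Lambda z)_i=\sum_j\phi_{ij}(z_i-z_j)$, and let

$$Q(z)=z^\top\Lambda z=\tfrac12\sum_{i,j}\phi_{ij}(z_i-z_j)^2.$$

Then $Q(\ell_t)\le\frac12\sum_iv_i\le k/2$.

Given $B$, draw $i\in B$ with probability $(1-x_i)/W(B)$, and independently draw $j\notin B$ with probability $x_j/W(B)$. Let $\beta(B)$ be the mean of $L_i$. Then

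$$W(B)\,\mathbb E_{i,j}(L_i-L_j)^2=\sum_{l=1}^d|\mathbf 1\{l\in B\}-x_l|\,(L_l-\beta(B))^2\ge\sum_{l=1}^dv_l(L_l-\beta(B))^2.$$

The left side has mean $2Q(L)$ under $B\sim P_x$. Hence

$$\mathbb E\sum_lv_l(L_l-\beta(B))^2\le2Q(L).\tag{10}$$

### D.2 THE MEASUREMENT

Since $A$ and $B$ are independent and the coin is fair, Eq. 3 gives

$$\mathbb E\hat g=L-\mathbb E[\beta(B)]\,\mathbf 1.\tag{11}$$

Let $u_i=\min\{x_i,1-x_i\}$. Then $(u_i/x_i)^2\le2(1-x_i)$ and $\eta u_i|\hat g_i|\le2\eta\tau=1/16$.

Given $A$, $B$ and heads, $\hat L_i-\hat\beta$ is a sum of $\tau$ terms in $[-1,1]$ with fixed conditional means. Its second moment is therefore at most $(L_i-\beta(B))^2+\tau$. With Eq. 10,

$$\eta\,\mathbb E\sum_iu_i^2\hat g_i^2\le4\eta\,\mathbb E\sum_iv_i\big[(L_i-\beta(B))^2+\tau\big]\le\frac{Q(L)}{4\tau}+\frac k8.\tag{12}$$

### D.3 THE BET

In Eq. 4, $y_i=1-(1-x_i)\hat\ell_{U,i}$ for $i\in A$, and $0\le y_j\le x_j$ for $j\notin A$. Also $\sum_jy_j=k$, so $y$ is a valid vector of inclusion probabilities. By the symmetry of $\phi$,

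$$\mathbb E[y\mid U]=x-\Lambda\ell_U.$$

Given tails, the expected loss of the block is therefore

$$\langle x,L\rangle-\frac1\tau\sum_{t'<t}\ell_t^\top\Lambda\ell_{t'}=\langle x,L\rangle-\frac{Q(L)-\sum_tQ(\ell_t)}{2\tau}\le\langle x,L\rangle-\frac{Q(L)}{2\tau}+\frac k4.$$

Given heads, it is $\langle x,L\rangle$. Average over the coin and add Eq. 12. The terms in $Q(L)$ cancel, leaving

$$\mathbb E\Big[\text{block loss}+\eta\sum_iu_i^2\hat g_i^2\Big]\le\langle x,L\rangle+\frac k4.\tag{13}$$

### D.4 SUMMING OVER BLOCKS

Let $x^+$ be the updated state. For every feasible $z$, the three-point inequality gives

$$\eta\langle\hat g,x-z\rangle\le D_\Psi(z,x)-D_\Psi(z,x^+)+\big[\eta\langle\hat g,x-x^+\rangle-D_\Psi(x^+,x)\big].$$

To bound the bracket, retain in coordinate $i$ only the barrier at the endpoint nearer to $x_i$. Let $\zeta>-1$ be the relative change in the distance to that endpoint. For $\omega=\pm\eta u_i\hat g_i$ with the appropriate sign, the coordinate contributes at most

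$$-\omega\zeta-\zeta+\log(1+\zeta)\le\omega-\log(1+\omega)\le\omega^2,$$

because $|\omega|\le1/16$. The bracket is thus at most $\eta^2\sum_iu_i^2\hat g_i^2$.

Let $A^*$ be the best mask and $x^0$ the initial state. Take $z=(1-1/T)\mathbf 1_{A^*}+x^0/T$. Its total loss exceeds that of $A^*$ by at most $k$. Since $\nabla\Psi(x^0)$ is a multiple of $\mathbf 1$,

$$D_\Psi(z,x^0)=\Psi(z)-\Psi(x^0)\le2d\log T.$$

The constant shift in Eq. 11 is orthogonal to $x-z$. Summing over blocks and using Eq. 13 gives

$$\mathbb E\,\mathrm{Reg}_T\le64\,d\tau\log T+k+\frac k4\Big\lceil\frac T\tau\Big\rceil.$$

The pair of masks changes at most twice per block, so there are at most $4k\lceil T/\tau\rceil$ component swaps. Substituting the value of $\tau$ proves Eq. 6. □
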